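\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}

\title{Random inputs are asymptotically optimal\\ for stable structured matrix recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many matrix-vector products can be saved by choosing the input vectors cleverly? Let $\cA$ be any set of real $N\times N$ matrices whose members can be stably recovered by an adaptive algorithm from at most $m$ products with $A$ and $n$ products with $A^\top$. We prove that each member can be recovered exactly, with high probability, from $m+\mathcal O(\sqrt{m\log N}+\log N)$ products with $A$ and $n+\mathcal O(\sqrt{n\log N}+\log N)$ products with $A^\top$ whose inputs are independent Gaussian vectors. The saving is therefore of lower order once $m+n\gg\log N$, whatever the structure is. For finite families, we prove such a comparison at every noise level: standard Gaussian inputs can replace adaptive inputs of unit length if the noise is divided by three, and the failure probability grows by a factor of at most four. A noiseless version holds over every finite field. For semialgebraic families, one extra product suffices and stability is not needed. These results concern the number of products. We do not give efficient decoders.
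\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A$ be an unknown member of a known family $\cA$ of $N\times N$ matrices, available only through the maps $x\mapsto Ax$ and $x\mapsto A^\top x$. Halikias and Townsend~\cite{HT} asked how many such products are needed to recover $A$. They distinguished two settings. In one, the input vectors are handed to us, as they are when the solution operator of a differential equation is learned from random forcing terms. In the other, an algorithm designs each input from the structure of $\cA$ and the answers that it has seen. How much more powerful is the second setting?

To compare the two, we keep separate counts of the two kinds of products.

\begin{definition}
An algorithm has \emph{budget} $(m,n)$ if it makes at most $m$ products with $A$ and at most $n$ with $A^\top$. Each of its decisions may be any Borel function of the earlier answers and of a random seed. For real matrices, the algorithm works at \emph{noise level} $\sigma>0$ if its inputs have unit Euclidean norm and each answer carries an independent $\cN(0,\sigma^2I)$ error.
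\end{definition}

A \emph{random sketch} $S_{s,t}$ consists of $s$ inputs to $A$ and $t$ inputs to $A^\top$, all independent, together with their answers. The inputs are $\cN(0,I)$ over $\R$ and uniformly distributed over a finite field. They use no knowledge of $\cA$.

When $\cA$ is a linear space, the comparison is known. Otto~\cite{Otto} showed that if some inputs determine every member of $\cA$, then so does almost every set of inputs of the same size. This fact is used repeatedly in~\cite{HT}. However, low-rank, Toeplitz-like, and hierarchical matrices do not form linear spaces, and neither do discrete families.

For nonlinear structures, existing approaches treat one family at a time. Hierarchical off-diagonal low-rank (HODLR) matrices are recovered with inputs that are built from the cluster tree~\cite{LLY,HT,Chen}, while dense Gaussian inputs suffice for hierarchically semiseparable and $\mathcal H^2$ matrices~\cite{LM,Yes}. Musco and Ramesh~\cite{MR} nearly determine the cost of every fixed sparsity pattern and ask what governs nonlinear families. The closest general result that we know is due to Amsel et al.~\cite{Amsel}. They approximate a matrix from any finite family $\cF$ using $\widetilde{\mathcal O}(\sqrt{\log|\cF|})$ adaptive products, compared with $\mathcal O(\log|\cF|)$ for the nonadaptive method that they discuss, and they leave open whether adaptivity is necessary. Those are worst-case bounds over all families of a given size. Other limits on adaptivity require convexity and symmetry~\cite{GM}, rotation invariance~\cite{SWYZ}, or sparsity~\cite{ACD}.

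We compare the two settings for each individual family, with no assumption on its geometry, and obtain the leading constant $1$. For an integer $m\geq0$ and a number $\lambda>0$, write
\begin{equation}\label{eq:mlambda}
m_\lambda=\begin{cases} m+\big\lceil 2\sqrt{m\lambda}+2\lambda\big\rceil, & m\geq1,\\ 0,& m=0.\end{cases}
\end{equation}
Our main results say that an algorithm with budget $(m,n)$ can be replaced by the sketch $S_{m_\lambda,n_\lambda}$, with at most one more product, where $\lambda$ is logarithmic. In particular, the sketch needs the transpose only if the algorithm does. Table~\ref{tab:summary} lists the hypotheses. Stability, which is defined in section~\ref{sec:exact}, asks for less than a finite condition number.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
Family & Adaptive algorithm & Random inputs & Failure & Theorem\\
\hline
any, over a finite field & exact, failure $\delta$ & $(m_\lambda,n_\lambda)$, exact & $4\delta$ & \ref{thm:field}\\
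finite, real & noise $\sigma$, failure $\delta$ & $(m_\lambda,n_\lambda)$, noise $\sigma/3$ & $4\delta$ & \ref{thm:finite}\\
any, real & stable & $(m_\lambda+1,n_\lambda)$, exact & $\delta$ & \ref{thm:general}\\
semialgebraic & exact, success $>0$ & $(m+1,n)$, exact & $0$ & \ref{thm:semi}\\
\hline
\end{tabular}
\caption{Replacing an algorithm with budget $(m,n)$ by a random sketch. In the first two rows, $\lambda=\log(5\log|\cF|/\delta)$, where $\cF$ is the family. In the third, $\lambda=2\log(10N/\delta)$.}
\label{tab:summary}
\end{table}

We also show that, for any prior on $A$ with a finite second moment, the sketch $S_{m_\lambda,n_\lambda}$ with noise $\sigma/3$ collects at least a fraction $1-2e^{-\lambda}$ of the information collected by any algorithm with budget $(m,n)$ at noise level $\sigma$ (Theorem~\ref{thm:info}). This bound does not involve $N$.

The proofs never estimate the query complexity of the family. They start from the identity $Au=A(x+u)-Ax$, which writes a chosen product as a difference of two random ones. This identity is familiar from self-correction~\cite{BLR}, and its entropy consequence is used in the analysis of mergers~\cite{LRVW}. It suggests that a chosen product may be worth two random products. The point here is that the pair yields the chosen product \emph{and still yields one random product}. The resulting inequality describes a fair random walk, in which one random product is spent for each chosen product on average.

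In section~\ref{sec:field}, we give the argument over a finite field, where it is simplest. Section~\ref{sec:noise} carries it over to Gaussian inputs and noisy answers. Section~\ref{sec:exact} treats exact recovery in infinite families, and section~\ref{sec:limits} shows which features of the results cannot be improved.

\section{Matrix recovery over a finite field}\label{sec:field}
Let $\F$ be a finite field and $\cF\subset\F^{N\times N}$. Products are exact in this section. We draw $A$ from a prior $\mu$ on $\cF$, independently of the inputs of the sketch, and remove the prior at the end. We write $H$ for entropy and $I$ for mutual information, and all logarithms are natural. Besides the chain rule and the data-processing inequality~\cite{CT}, we use the standard fact that
\begin{equation}\label{eq:sub}
I(A;y,y'\mid S)\leq I(A;y\mid S)+I(A;y'\mid S)
\end{equation}
whenever $y$ and $y'$ are independent given $(A,S)$. Indeed, the right side exceeds the left by $I(y;y'\mid S)$.

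\subsection{Exchanging a random input for a chosen one}
The following lemma says that a chosen product adds no more information to a sketch than the last random product did.

\begin{lemma}\label{lem:exfield}
Let $u\in\F^N$ be fixed, $y=Au$, and $s\geq1$. For every prior,
\begin{equation}\label{eq:exchange}
I(A;S_{s,t})\geq\tfrac12 I(A;S_{s-1,t})+\tfrac12 I(A;S_{s,t},y).
\end{equation}
\end{lemma}
\begin{proof}
Put $S=S_{s-1,t}$ and $\psi(x)=I(A;Ax\mid S)$ for fixed $x$. The pair $(Ax,A(x+u))$ determines $(Ax,y)$, so \eqref{eq:sub} gives
\[
I(A;Ax,y\mid S)\leq\psi(x)+\psi(x+u).
\]
Now average over a uniform $x$. The left side becomes $I(A;S_{s,t},y)-I(A;S)$. Since $x+u$ is also uniform, each term on the right becomes $I(A;S_{s,t})-I(A;S)$.
\end{proof}

The same statement holds for $y=A^\top u$, with $t$ in the role of $s$. For a prior with finite support, \eqref{eq:exchange} is equivalent to
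\begin{equation}\label{eq:exchangeH}
H(A\mid S_{s,t})\leq\tfrac12 H(A\mid S_{s-1,t})+\tfrac12 H(A\mid S_{s,t},y).
\end{equation}
One can read this as a coin toss. On tails we lose a random product, and on heads we receive a chosen product and lose nothing. Let $\beta(m,s)$ be the probability that a fair coin shows $s$ tails before it shows $m$ heads. Thus $\beta(0,s)=0$ for $s\geq0$, $\beta(m,0)=1$ for $m\geq1$, and
\begin{equation}\label{eq:pascal}
\beta(m,s)=\tfrac12\beta(m,s-1)+\tfrac12\beta(m-1,s),\qquad m,s\geq1.
\end{equation}
If $m\geq1$ and $s=m+r$ with $r\geq0$, then $\beta(m,s)$ is the probability of at least $s$ tails in $m+s-1$ tosses. Hoeffding's inequality bounds this by $\exp(-r^2/(4m+2r))$. For $r\geq2\sqrt{m\lambda}+2\lambda$, we have $r(r-2\lambda)\geq4m\lambda$. Hence
\begin{equation}\label{eq:tail}
\beta(m,m_\lambda)\leq e^{-\lambda}.
\end{equation}

\subsection{Replacing an entire algorithm}
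Fix $s$, $t$, and $b\geq0$. We call a function $w:\cF\to[0,1]$ \emph{$(s,t,b)$-admissible} if
\begin{equation}\label{eq:adm}
H(A\mid S_{s,t})\leq\E\log\frac1{w(A)}+b\,H(A)\qquad\text{for every prior on }\cF.
\end{equation}
Decreasing $w$ preserves admissibility. So does averaging.

\begin{lemma}\label{lem:average}
Let $w_\omega$ be $(s,t,b)$-admissible for every $\omega$ and measurable in $\omega$. For any probability measure $\nu$, the function $\bar w=\int w_\omega\,d\nu(\omega)$ is $(s,t,b)$-admissible.
\end{lemma}
\begin{proof}
Fix a prior. We may assume that $\bar w>0$ on its support. Given $A$, draw $\omega$ with density $w_\omega(A)/\bar w(A)$ relative to $\nu$, independently of the sketch. This conditional independence gives $I(A;\omega\mid S_{s,t})\leq I(A;\omega)$, and so
\[
H(A\mid S_{s,t})\leq I(A;\omega)+H(A\mid S_{s,t},\omega).
\]
The first term is at most the mean relative entropy of the conditional law of $\omega$ with respect to $\nu$, which is $\E\log(w_\omega(A)/\bar w(A))$. For the second, apply \eqref{eq:adm} to $w_\omega$ and the law of $A$ given $\omega$. This bounds it by $\E\log(1/w_\omega(A))+bH(A\mid\omega)$. Both expectations are finite, since $w\log(1/w)$ is bounded on $[0,1]$. Add the two bounds and use $H(A\mid\omega)\leq H(A)$.
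\end{proof}

The \emph{success function} $v(B)$ of an algorithm is the probability that it outputs $B$ when the unknown matrix is $B$.

\begin{proposition}\label{prop:field}
If $v$ is the success function of an algorithm with budget $(m,n)$, then for all $s,t\geq0$ the function $v^2$ is $(s,t,b)$-admissible with $b=\beta(m,s)+\beta(n,t)$.
\end{proposition}
\begin{proof}
We use induction on $m+n+s+t$. It is enough to treat deterministic algorithms. Indeed, if $v_\omega$ is the success function for the seed $\omega$, then $v^2\leq\E_\omega v_\omega^2$, and Lemma~\ref{lem:average} applies.

If the algorithm makes no product, it outputs a fixed matrix. The right side of \eqref{eq:adm} is then infinite unless the prior is a point mass, in which case the left side is zero.

Otherwise, by symmetry, suppose that the first product is $y=Au$, so that $m\geq1$. If $s=0$, then $b\geq1$ and \eqref{eq:adm} is immediate. Let $s\geq1$, and set
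\[
b'=\beta(m,s-1)+\beta(n,t),\qquad b''=\beta(m-1,s)+\beta(n,t).
\]
The induction hypothesis for the same algorithm gives
\begin{equation}\label{eq:tails}
H(A\mid S_{s-1,t})\leq2\,\E\log\frac1{v(A)}+b'H(A).
\end{equation}
After receiving a first answer $z$, the algorithm continues as an algorithm with budget $(m-1,n)$. Let $v_z$ be the success function of this continuation. By induction, $v_z^2$ is $(s,t,b'')$-admissible. Apply this to the law of $A$ given $y=z$ and average over $y$. Since $v_y(A)=v(A)$, we obtain
\begin{equation}\label{eq:heads}
H(A\mid S_{s,t},y)\leq2\,\E\log\frac1{v(A)}+b''H(A).
\end{equation}
Insert \eqref{eq:tails} and \eqref{eq:heads} in \eqref{eq:exchangeH}. By \eqref{eq:pascal}, $b=(b'+b'')/2$, which completes the induction.
\end{proof}

The square is wasteful here, but it will pay for the noise in section~\ref{sec:noise}.

\subsection{Recovering every member of the family}
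We remove the prior by the usual minimax argument for logarithmic loss (see~\cite{GD}). A \emph{rule} assigns a probability vector $p(\cdot\mid S)$ on $\cF$ to each value of a sketch $S$.

\begin{lemma}\label{lem:minimax}
Suppose that $H(A\mid S)\leq K$ for every prior on $\cF$, and let $K'>K$. There is a rule such that $\E[\log(1/p(B\mid S))\mid A=B]\leq K'$ for every $B\in\cF$.
\end{lemma}
\begin{proof}
Call the vector of these expectations the risk of the rule. Let $\mathcal R\subset\R^{\cF}$ consist of the vectors that are entrywise at least the risk of some rule. This set is nonempty, and it is convex because $-\log$ is convex. If the lemma fails, $\mathcal R$ is disjoint from the open convex set $\{r:\max_Br_B<K'\}$. A separating hyperplane then gives a probability vector $\mu$ with $\sum_B\mu(B)r_B\geq K'$ on $\mathcal R$. Mix the posterior for the prior $\mu$ with the uniform distribution, using weights $1-\epsilon$ and $\epsilon$. This rule has finite risk, whose $\mu$-average is at most $K-\log(1-\epsilon)$. For small $\epsilon$, this is a contradiction.
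\end{proof}

\begin{theorem}\label{thm:field}
Let $\cF\subset\F^{N\times N}$ have at least two members, $0<\delta\leq1/4$, and $\lambda=\log(5\log|\cF|/\delta)$. Suppose that an algorithm with budget $(m,n)$ recovers each $A\in\cF$ with probability at least $1-\delta$. Then there is a decoder that recovers each $A\in\cF$ from $S_{m_\lambda,n_\lambda}$ with probability at least $1-4\delta$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:field} and \eqref{eq:tail}, every prior satisfies
\[
H(A\mid S_{m_\lambda,n_\lambda})\leq-2\log(1-\delta)+2e^{-\lambda}\log|\cF|\leq\Big(8\log\frac43+\frac25\Big)\delta<4\delta\log2.
\]
Take the rule from Lemma~\ref{lem:minimax} with $K'=4\delta\log2$, and output a matrix of largest weight. An error requires $p(A\mid S)\leq1/2$. By Markov's inequality, this has probability at most $4\delta$.
\end{proof}

\section{Real matrix recovery from noisy products}\label{sec:noise}
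We now let $A$ be real. Adaptive algorithms work at noise level $\sigma$. The sketch has $\cN(0,I)$ inputs, and its answers carry independent $\cN(0,\tau^2I)$ errors, where $\tau=\sigma/3$. Priors are assumed to satisfy $\E\|A\|_F^2<\infty$, so that the information about $A$ in finitely many noisy products is finite.

\subsection{The exchange inequality for Gaussian inputs}
Two things go wrong in the proof of Lemma~\ref{lem:exfield}. A shift of a Gaussian vector has a different law, and the difference of two noisy answers has an error that is correlated with both of them. We fix both problems by using three collinear inputs. The outer two are queried, and the middle one is the random input that is kept.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $U\in(0,1)$, define $g$ and $a_\pm>0$ by
\begin{equation}\label{eq:coupling}
g=\Phi^{-1}(U),\qquad g+a_+=\Phi^{-1}\Big(\frac{1+U}2\Big),\qquad g-a_-=\Phi^{-1}\Big(\frac U2\Big).
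\end{equation}
If $U$ is uniform, then $g$ is standard normal. So is the equal mixture of the laws of $g+a_+$ and $g-a_-$.

\begin{lemma}\label{lem:gaps}
For every $U\in(0,1)$, we have $a_+a_-\geq1/6$.
\end{lemma}
\begin{proof}
By symmetry, assume that $U\geq1/2$, so that $g\geq0$. The interval $[g-a_-,g]$ contains $0$ and has Gaussian measure at least $1/4$. As $\phi<1/2$, it follows that $a_-\geq\max(g,1/2)\geq(g+1)/3$. The interval $[g,g+a_+]$ has measure $(1-\Phi(g))/2$, and the density on it is at most $\phi(g)$. The Mills ratio bound $1-\Phi(g)\geq\phi(g)/(g+1)$ gives $a_+\geq1/(2(g+1))$.
\end{proof}

\begin{lemma}\label{lem:exreal}
Let $u$ be a fixed unit vector and $y=Au+\xi$, where $\xi\sim\cN(0,\gamma^2I)$ is independent of everything else and $\gamma^2\geq\sigma^2/2$. Then \eqref{eq:exchange} holds for every $s\geq1$ and every prior.
\end{lemma}
\begin{proof}
Put $S=S_{s-1,t}$. For fixed $x$, let $\psi(x)=I(A;Ax+\zeta\mid S)$, where $\zeta\sim\cN(0,\tau^2I)$ is independent. Fix $z\perp u$ and $U\in(0,1)$, and set
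\[
x=z+gu,\qquad x_+=x+a_+u,\qquad x_-=x-a_-u.
\]
Let $y_\pm$ be the products $Ax_\pm$ with independent $\cN(0,\tau^2I)$ errors. With $a=a_++a_-$, the vectors
\[
\frac{a_-y_++a_+y_-}{a}\qquad\text{and}\qquad\frac{y_+-y_-}{a}
\]
equal $Ax$ and $Au$ up to Gaussian errors. These errors are independent across coordinates, and in each coordinate their covariance is
\[
\Sigma=\frac{\tau^2}{a^2}\begin{bmatrix}a_+^2+a_-^2&a_--a_+\\a_--a_+&2\end{bmatrix}.
\]
We compare $\Sigma$ with the covariance that we want:
\[
\begin{bmatrix}\tau^2&0\\0&\gamma^2\end{bmatrix}-\Sigma
=\frac{\tau^2}{a^2}\begin{bmatrix}2a_+a_-&a_+-a_-\\a_+-a_-&a^2\gamma^2/\tau^2-2\end{bmatrix}.
\]
The last matrix has a positive first entry and determinant $a^2(2a_+a_-\gamma^2/\tau^2-1)$. The determinant is positive by Lemma~\ref{lem:gaps}, because $2\gamma^2/\tau^2\geq9$. We can therefore add independent Gaussian noise to turn $(y_+,y_-)$ into a pair that has the law of $(Ax+\zeta,y)$ given $(A,S)$. By data processing and \eqref{eq:sub},
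\[
I(A;Ax+\zeta,y\mid S)\leq I(A;y_+,y_-\mid S)\leq\psi(x_+)+\psi(x_-).
\]
Average over $z\sim\cN(0,I-uu^\top)$ and an independent uniform $U$. Then $x$ is $\cN(0,I)$, as is the equal mixture of the laws of $x_+$ and $x_-$. The inequality becomes
\[
I(A;S_{s,t},y)-I(A;S)\leq2\big(I(A;S_{s,t})-I(A;S)\big).\qedhere
\]
\end{proof}

\subsection{The information in a Gaussian sketch}
The \emph{transcript} $T$ of an algorithm consists of its seed and all of its answers. The quantity $I(A;T)$ is the expected information gain, which is the usual objective in Bayesian experimental design.

\begin{theorem}\label{thm:info}
Let $A$ be any real random matrix with $\E\|A\|_F^2<\infty$, and let $T$ be the transcript of an algorithm with budget $(m,n)$ at noise level $\sigma$. For every $\lambda>0$, the Gaussian sketch with noise $\sigma/3$ satisfies
\[
I(A;S_{m_\lambda,n_\lambda})\geq(1-2e^{-\lambda})\,I(A;T).
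\]
\end{theorem}
\begin{proof}
By conditioning on the seed, we may assume that the algorithm is deterministic. In view of \eqref{eq:tail}, it suffices to prove $I(A;S_{s,t})\geq(1-b)I(A;T)$ for all $s$ and $t$. Here, $b$, $b'$, and $b''$ are as in Proposition~\ref{prop:field} and its proof, and we again use induction on $m+n+s+t$.

The claim is trivial if no product is made. Suppose, by symmetry, that the first answer is $y=Au+\xi$. If $s=0$, then $b\geq1$ and there is nothing to prove. Otherwise, induction gives $I(A;S_{s-1,t})\geq(1-b')I(A;T)$. Applying the induction hypothesis to the law of $A$ given $y$ and to the rest of the algorithm gives
\[
I(A;S_{s,t},y)\geq I(A;y)+(1-b'')I(A;T\mid y)\geq(1-b'')I(A;T).
\]
Now use Lemma~\ref{lem:exreal} with $\gamma=\sigma$.
\end{proof}

\subsection{Recovering a member of a finite family}
Fano's inequality and Theorem~\ref{thm:info} would give a recovery theorem only for algorithms whose failure probability is small compared with $1/\log|\cF|$. To avoid this restriction, we extend Proposition~\ref{prop:field}. We need one case of Borell's reverse hypercontractive inequality~\cite{Borell}, namely that with exponents $1/2$ and $0$ and correlation $1/\sqrt2$. It states that if $\xi$ and $\xi'$ are independent $\cN(0,\gamma^2I)$ vectors and $f:\R^N\to[0,1]$ is measurable, then
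\begin{equation}\label{eq:borell}
\E_\xi\log\E_{\xi'}\big[f(\xi+\xi')^2\big]\geq2\log\E f(\xi+\xi').
\end{equation}
Lemmas~\ref{lem:average} and~\ref{lem:minimax} use nothing about the field, so they remain valid for finite real families.

\begin{proposition}\label{prop:real}
Let $\cF\subset\R^{N\times N}$ be finite, and let $v$ be the success function of an algorithm with budget $(m,n)$ at noise level $\sigma$. For every prior on $\cF$ and all $s,t\geq0$,
\[
H(A\mid S_{s,t})\leq2\,\E\log\frac1{v(A)}+\big(\beta(m,s)+\beta(n,t)\big)H(A).
\]
\end{proposition}
\begin{proof}
We follow the induction in Proposition~\ref{prop:field}. Only the choice of $y$ and the proof of \eqref{eq:heads} change. Write the first answer of the algorithm as $Au+\xi+\xi'$, where $\xi$ and $\xi'$ are independent $\cN(0,\frac12\sigma^2I)$ vectors, and put $y=Au+\xi$. Lemma~\ref{lem:exreal} gives \eqref{eq:exchangeH} for this $y$.

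By induction, $v_z^2$ is $(s,t,b'')$-admissible for each possible first answer $z$. By Lemma~\ref{lem:average}, so is $w_z=\E_{\xi'}[v_{z+\xi'}^2]$. Apply this to the law of $A$ given $y=z$ and average to get
\[
H(A\mid S_{s,t},y)\leq\E\log\frac1{w_y(A)}+b''H(A).
\]
For fixed $A$, take $f(e)=v_{Au+e}(A)$ in \eqref{eq:borell}. Then $\E f(\xi+\xi')=v(A)$, so $\E_\xi\log w_y(A)\geq2\log v(A)$. This proves \eqref{eq:heads}.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $\cF\subset\R^{N\times N}$ be finite with at least two members, $\sigma>0$, $0<\delta\leq1/4$, and $\lambda=\log(5\log|\cF|/\delta)$. Suppose that an algorithm with budget $(m,n)$ at noise level $\sigma$ recovers each $A\in\cF$ with probability at least $1-\delta$. Then there is a decoder that recovers each $A\in\cF$ with probability at least $1-4\delta$ from the Gaussian sketch $S_{m_\lambda,n_\lambda}$ with noise $\sigma/3$.
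\end{theorem}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:field}, with Proposition~\ref{prop:real} in place of Proposition~\ref{prop:field}.
\end{proof}

\section{Exact recovery for general matrix families}\label{sec:exact}
We turn to exact recovery in an arbitrary set $\cA\subset\R^{N\times N}$. In this generality, a family can hide a whole matrix in the digits of one entry. We exclude algorithms that depend on such an encoding by a weak stability requirement.

\begin{definition}\label{def:stable}
A family $\cA$ is \emph{stably recoverable with budget $(m,n)$} if, for each $\sigma>0$, there is an algorithm with budget $(m,n)$ at noise level $\sigma$ such that the outputs $\widehat A_\sigma$ satisfy
\[
\liminf_{\sigma\to0}\ \Prob\big(\|\widehat A_\sigma-A\|_F\leq\sigma^\alpha\big)>0\qquad\text{for every }A\in\cA\text{ and every }\alpha<1.
\]
\end{definition}

This holds whenever the error is, with positive probability, at most a constant times the size of the errors in the answers. The constant may depend on $A$ and on the seed. A countable union of families that are stably recoverable with the same budget is again stably recoverable with that budget, since an algorithm can guess the family at random.

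\subsection{Stably recoverable families}
The plan is to apply Proposition~\ref{prop:real} to a net that is slightly finer than the noise. The adaptive algorithm cannot identify a point of this net, but it can guess one with a probability that is not too small. The sketch then leaves a short list of candidates, and one more product selects among them.

\begin{theorem}\label{thm:general}
Let $\cA\subset\R^{N\times N}$ be stably recoverable with budget $(m,n)$. Let $0<\delta<1$ and $\lambda=2\log(10N/\delta)$. There is a randomized decoder that recovers each $A\in\cA$ exactly, with probability at least $1-\delta$, from the noiseless Gaussian sketch $S_{m_\lambda+1,n_\lambda}$. If the sketch instead has noise $\sigma/3$, there is a decoder whose Frobenius error, for each fixed $A\in\cA$, is at most $\sigma^{1-\delta}$ with probability at least $1-\delta-o(1)$ as $\sigma\to0$.
\end{theorem}
\begin{proof}
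Put $\eta=2e^{-\lambda}=\delta^2/(50N^2)$ and $L=\log(1/\sigma)$. Take $\sigma$ so small that $\eta L\geq\log3$.

\emph{Step 1: a net.} Let $\cA_\sigma$ consist of those $A\in\cA$ for which
\[
\|A\|_F\leq1/\sigma\qquad\text{and}\qquad\Prob\big(\|\widehat A_\sigma-A\|_F\leq\sigma^{1-\eta}\big)\geq\sigma^\eta.
\]
Each $A\in\cA$ belongs to $\cA_\sigma$ for all sufficiently small $\sigma$. Let $\cF$ be a maximal $\sigma^{1+\eta}$-separated subset of $\cA_\sigma$. A ball of radius $r\geq\rho$ contains at most $(3r/\rho)^{N^2}$ points that are $\rho$-separated. Hence $\log|\cF|\leq3N^2L$.

Modify the adaptive algorithm so that it outputs a uniformly random member of $\cF$ within distance $\sigma^{1-\eta}$ of $\widehat A_\sigma$, if there is one. There are at most $(3\sigma^{-2\eta})^{N^2}$ such members. On $\cF$, the success function therefore obeys
\[
\log(1/v)\leq\eta L+N^2(2\eta L+\log3)\leq4N^2\eta L.
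\]

\emph{Step 2: a short list.} Let $S=S_{m_\lambda,n_\lambda}$ have noise $\sigma/3$. By Proposition~\ref{prop:real} and \eqref{eq:tail}, every prior on $\cF$ satisfies
\[
H(A\mid S)\leq8N^2\eta L+3N^2\eta L<\delta^2L/4.
\]
Take the rule from Lemma~\ref{lem:minimax} with $K'=\delta^2L/4$, and define
\[
\mathcal L_\sigma=\{B\in\cF:p(B\mid S)\geq\sigma^{\delta/4}\}.
\]
This list has at most $\sigma^{-\delta/4}$ members. (If $\cA_\sigma$ is empty, let the list be empty.) When the sketch comes from some $B\in\cF$, Markov's inequality shows that $B\in\mathcal L_\sigma$ with probability at least $1-\delta$.

Now let the sketch come from $A\in\cA_\sigma$, and choose $B\in\cF$ with $\|A-B\|_F\leq\sigma^{1+\eta}$. The relative entropy between the laws of the sketches of $A$ and $B$ is
\[
(m_\lambda+n_\lambda)\frac{\|A-B\|_F^2}{2(\sigma/3)^2}\leq\frac92(m_\lambda+n_\lambda)\sigma^{2\eta}.
\]
This tends to zero. By Pinsker's inequality,
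\begin{equation}\label{eq:list}
\Prob\big(\mathcal L_\sigma\text{ has a member within distance }\sigma\text{ of }A\big)\geq1-\delta-o(1).
\end{equation}

\emph{Step 3: one more product.} Let $x$ be the remaining Gaussian input and $y$ its answer, with or without noise. Say that $B\in\mathcal L_\sigma$ \emph{passes} if $\|Bx-y\|_2\leq\sigma^{1-\delta/4}$. If $\|B-A\|_F>\sigma^{1-\delta}$, then some coordinate of $Bx-y$ is Gaussian with standard deviation at least $\sigma^{1-\delta}/\sqrt N$. Such a $B$ passes with probability at most $\sqrt N\sigma^{3\delta/4}$. The list is independent of $(x,y)$, so
\begin{equation}\label{eq:false}
\Prob\big(\text{some }B\in\mathcal L_\sigma\text{ with }\|B-A\|_F>\sigma^{1-\delta}\text{ passes}\big)\leq\sqrt N\sigma^{\delta/2}.
\end{equation}
On the other hand, all members within distance $\sigma$ of $A$ pass with probability $1-o(1)$. Returning any member that passes proves the assertion about noisy sketches.

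\emph{Step 4: exact recovery.} Given a noiseless sketch, the decoder forms $\mathcal L_{\sigma_i}$ for $\sigma_i=2^{-i}$ and all large $i$, adding the required noise itself. It tests every list against the same exact product $y=Ax$. The bounds in \eqref{eq:false} are summable. By the Borel--Cantelli lemma, almost surely every passing member of $\mathcal L_{\sigma_i}$ is within $\sigma_i^{1-\delta}$ of $A$ for all large $i$. By \eqref{eq:list} and the reverse Fatou lemma, with probability at least $1-\delta$ there are infinitely many $i$ for which $\mathcal L_{\sigma_i}$ has a member within $\sigma_i$ of $A$. These members pass as soon as $\sigma_i^{\delta/4}\|x\|_2\leq1$. The decoder picks one passing member from each list that has one and returns the limit, which is $A$.
\end{proof}

\subsection{Semialgebraic families}
A family is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. All of the structures in~\cite{HT} are of this kind. For such families, a more elementary argument reduces the excess in exact recovery to one product. That one extra generic measurement turns local uniqueness into global uniqueness is known for unrestricted linear measurements~\cite{BGMV} and for actions of algebraic groups~\cite{BGS}. We combine this idea with a lower bound for adaptive algorithms.

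Call a linear space of matrices \emph{$(m,n)$-determined} if there are $X\in\R^{N\times m}$ and $W\in\R^{N\times n}$ such that $B\mapsto(BX,B^\top W)$ is injective on it.

\begin{lemma}\label{lem:tangent}
Let $V\subset\R^{N\times N}$ be an analytic submanifold, and suppose that no tangent space $T_AV$ is $(m,n)$-determined. Then any algorithm with budget $(m,n)$ and exact products has success probability zero at almost every $A\in V$.
\end{lemma}
\begin{proof}
By Fubini's theorem, we may fix the seed. We use induction on $m+n$. The hypothesis implies $\dim V\geq1$, so an algorithm that makes no product succeeds on a null set. Otherwise, suppose by symmetry that the first product is $Au$. By analyticity, the map $A\mapsto Au$ has locally constant rank on $V$ outside a closed null set. The constant rank theorem covers the rest of $V$ by countably many charts in which the level sets of this map are coordinate slices. Each slice $V'$ is an analytic submanifold with
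\[
T_AV'=\{B\in T_AV:Bu=0\},
\]
and none of these spaces is $(m-1,n)$-determined. On $V'$, the algorithm continues as one fixed algorithm with budget $(m-1,n)$. By induction, it succeeds on a null subset of $V'$. Fubini's theorem in each chart finishes the proof.
\end{proof}

\begin{theorem}\label{thm:semi}
For a semialgebraic family $\cA$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some algorithm with budget $(m,n)$ and exact products recovers each $A\in\cA$ with positive probability.
\item[(b)] $\cA$ is a finite union of semialgebraic analytic submanifolds, all of whose tangent spaces are $(m,n)$-determined.
\end{enumerate}
When they hold, there is a decoder that recovers each $A\in\cA$ with probability $1$ from the noiseless Gaussian sketch $S_{m+1,n}$.
\end{theorem}
\begin{proof}
Assume (a). Every semialgebraic set is a finite union of semialgebraic analytic submanifolds~\cite{BCR}. Let $V\subset\cA$ be one of them. The points of $V$ whose tangent spaces are not $(m,n)$-determined form a relatively closed semialgebraic set $Z$. By Lemma~\ref{lem:tangent}, $Z$ has empty interior in $V$, so $\dim Z<\dim V$. Keep $V\setminus Z$ and repeat the argument with $Z$. The process ends because the dimension decreases, and (b) follows.

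Assume (b), and let $A$ lie in the piece $V$. Injectivity of $B\mapsto(BX,B^\top W)$ on $T_AV$ is guaranteed by the nonvanishing of a minor that is a nonzero polynomial in $(X,W)$. As in~\cite{Otto}, it therefore holds almost surely for Gaussian inputs. In that case, $A$ is an isolated point of
\[
\{B\in V:BX=AX,\ B^\top W=A^\top W\}.
\]
A semialgebraic set has finitely many isolated points. Collecting them over all of the pieces gives a finite list that contains $A$. Returning a random member proves (a). One further Gaussian product almost surely distinguishes $A$ from the other members.
\end{proof}

Halikias and Townsend~\cite{HT} end by asking when a recovery problem needs the transpose. For semialgebraic families, Theorem~\ref{thm:semi} with $n=0$ reduces this question, up to one product, to the same question for tangent spaces. For each tangent space, it is decided by the rank of one random matrix.

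Condition (a) is also preserved under finite unions. For example, peeling recovers a rank-$k$ HODLR matrix from $\mathcal O(k\log N)$ designed products~\cite{LLY}. The same number of unstructured Gaussian products, plus one, determines the matrix even if its rows and columns have been permuted in an unknown way.

\section{Limits of the comparison}\label{sec:limits}
The following examples explain the form of the results.

\begin{description}
\item[The leading constant.] Consider the matrices that vanish outside their first $m$ columns. They are stably recoverable with budget $(m,0)$. If $s<m$ and $t<N$, then any $s$ products with $A$ and $t$ products with $A^\top$ leave a subspace of dimension at least $(m-s)(N-t)$ undetermined. Thus the coefficient of $m$ in Theorem~\ref{thm:general} cannot be lowered.

\item[Separate budgets.] If only the total number $q$ of adaptive products is bounded, our theorems apply with $m=n=q$ and lose a factor of two. This loss is unavoidable. Take the matrices that are supported either on the first $q$ columns or on the first $q$ rows, where $2q\leq N$. One exact product with a random vector supported on the last $N-q$ coordinates almost surely detects whether the first case holds, so $q+1$ adaptive products suffice. By the previous example, a sketch needs $s+t\geq2q$.

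\item[The additive term.] A diagonal matrix over $\F_2$ is recovered from one product with the vector of ones. With probability $1-(1-2^{-s})^N$, some coordinate is zero in all of $s$ uniform inputs, and that diagonal entry is never seen. Recovery with probability $3/4$ therefore needs $s\geq\log_2N-\mathcal O(1)$. Since $|\cF|=2^N$, a term of order $\log\log|\cF|$ is necessary in Theorem~\ref{thm:field}.

\item[The length of the inputs.] A standard Gaussian vector has length about $\sqrt N$, whereas the adaptive inputs have length one. This amounts to about $\frac12\log_2N$ extra bits of relative precision, and it cannot be avoided. One product with $e_1$ distinguishes $0$ from $10\sigma e_1e_1^\top$ at noise level $\sigma$. For $s$ random unit vectors and noise $\sigma/3$, the relative entropy between the two laws is only $450s/N$, so $s$ would have to be of order $N$.

\item[Condition numbers.] In an infinite family, Gaussian inputs can be much worse conditioned than designed ones. Fix $s,D\geq1$ and $\kappa\geq1$, and let $d=2s+1$. Index the rows by the $N$ words $w$ of length at most $D$ in $d$ letters. For $f\in\R^N$, let $A_f$ have first column $f$. For $1\leq j\leq d$, let column $j+1$ have the entry $\kappa f_{wj}$ in each row $w$ of length less than $D$. All other entries vanish. Then $\|A_f\|_F\leq2\kappa\|A_fe_1\|_2$, so one designed product amplifies errors by at most $2\kappa$.

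Now let $X\in\R^{N\times s}$ be Gaussian, with first row $g^\top$ and next $d$ rows $G$. The solution of $\kappa G^\top c=-g$ of least norm satisfies $\E\|c\|_2^2=\kappa^{-2}s/(d-s-1)=\kappa^{-2}$. Hence $\|c\|_2\leq2/\kappa$ with probability at least $3/4$. Set $f_w=\prod_ic_{w_i}$. Every row of $A_fX$ whose word has length less than $D$ is zero, and
\[
\|A_f\|_F\geq1,\qquad\|A_fX\|_F=\|g\|_2\|c\|_2^D.
\]
When $s$ is of order $\log N$, the depth $D$ is of order $\log N/\log\log N$. The condition number of the sketch in Theorem~\ref{thm:general} therefore has no bound that is polynomial in $N$ and $\kappa$.
\end{description}

\section{Conclusion}
Independent Gaussian inputs recover any stably recoverable family of matrices with the same budget as the best adaptive algorithm, up to terms that are of lower order when the budget is large compared with $\log N$. Designed inputs can still give better conditioning and faster algorithms. Our decoders search over the family, and the exact decoder in Theorem~\ref{thm:general} takes a limit, so they are not practical.

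Several questions remain. We do not know whether the term $\sqrt{m\lambda}$ in \eqref{eq:mlambda} is necessary, or whether the excess in Theorem~\ref{thm:general} must grow with $N$ at all. Our theorems also assume that $A$ belongs to the family. They do not cover approximation of an arbitrary matrix to within a constant factor of the best error, a problem for which adaptivity already helps with sparse vectors~\cite{IPW}. It would be useful to know the exact tradeoff between the number of extra Gaussian products and the loss of accuracy in that setting.

\end{document}
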